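# THE EXACT MEMORY COST OF A SUBSAMPLING DESIGN FOR COMMUNITY DETECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Divide-and-conquer methods for community detection process small subnetworks and keep only short summaries. We determine how long the summaries must be. For the two-community stochastic blockmodel, we attach to every schedule of subnetworks a number $Z$, a weighted count of the non-backtracking walks that the schedule traces out in time order. In a network with $n$ nodes and average degree $n^{1-o(1)}$, the threshold for finding the communities with $M$ bits is $MZ=n^2$, to leading order in the exponent. The lower bound permits arbitrary computation, parallel processing and repeated use of the data. A linear algorithm attains it on every schedule. As consequences, we obtain the optimal numbers of parallel rounds and of sequential sweeps with their leading constants, and the optimal number of adjacency entries read up to a constant factor. We also show that reordering a design with a common overlap lowers the required signal-to-noise ratio from order $\log n$ to order $\sqrt{\log n}$.

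*Key words and phrases:* Communication complexity, community detection, divide and conquer, memory constraint, non-backtracking walk, stochastic blockmodel, subsampling.

## 1. Introduction

Finding communities is a basic task in the analysis of network data, and the stochastic blockmodel (SBM) of Holland et al. (1983) is its standard statistical formulation. With two equal communities, the difficulty is governed by a signal-to-noise ratio $\theta$. If the whole network is available at once, the labels can be estimated better than by chance as soon as $\theta>1$ (Massoulié, 2014; Mossel et al., 2018).

A large network may not fit in the memory of one machine, and this has led to methods that work on subnetworks. Mukherjee et al. (2021) cluster many subgraphs and merge the results. The algorithm `SONNET` of Chakrabarty et al. (2025) uses subnetworks that share an overlap, through which their labels are aligned. Its error bound requires each subnetwork to be clustered accurately on its own. Its design is chosen by maximizing the proportion of the adjacency matrix that is used, subject to a runtime budget. This raises a more basic question. *Given a design, how much memory does the best possible method need, and which feature of the design determines the answer?*

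We answer this question in the regime where no single subnetwork is informative. The relevant feature is a weighted count $Z$ of walks through the subnetworks. Theorem 1 shows that any method with $M$ bits needs $MZ$ to be about as large as the number of edges. Theorem 2 gives an algorithm, `RELAY`, that succeeds once $MZ$ exceeds $n^2$ by a small power of $n$. For dense networks the two results match on every schedule, so choosing a design becomes a deterministic counting problem. For instance, for fixed $\theta>1$, the optimal number of round-robin sweeps over the network is

$$
(1+o(1))\,\frac{\log(n^2/M)}{\gamma(\theta)},\qquad\text{where }\gamma(\theta)>0\text{ solves }\gamma=\theta(1-e^{-\gamma}). \tag{1.1}
$$

Earlier sharp results concern restricted classes of algorithms. Simchowitz et al. (2018) proved that logarithmically many matrix-vector products are needed to find a planted eigenvector. Celentano et al. (2020) showed that message passing is optimal among first order methods with a fixed number of iterations. Rossetti et al. (2024) analyzed message passing with partial updates, Dey (2026) located the phase transition of Oja's algorithm, and Yun et al. (2014) gave memory-limited clustering algorithms.

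Lower bounds against all algorithms with limited memory or communication are known for planted cliques, sparse principal components and tensor models (Rashtchian et al., 2021; Dudeja and Hsu, 2024; Garg et al., 2026). The first of these papers names the SBM as an open direction. Streaming lower bounds for planted cuts concern memory below $n$ (Kapralov and Krachun, 2019; see also Fei and Rubinfeld, 2026, Section 1.2). To our knowledge, earlier work gives neither the constant in (1.1) nor the dependence of the memory cost on the design.

We use several existing ideas. Decomposing the information in a transcript over processors follows Braverman et al. (2016) and Barnes et al. (2020). The Gaussian decoupling of a weakly interacting spin system is that of Bauerschmidt and Bodineau (2019). Non-backtracking walks were brought to community detection by Krzakala et al. (2013), and our path counting is in the style of Mossel et al. (2018) and Bordenave et al. (2018). The main new step is Lemma S2. It shows that the information produced by an arbitrary protocol obeys, as an inequality, the recursion of linear message passing with the same constant.

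Section 2 defines the model and the algorithm. Section 3 states the general results, and Section 4 applies them to particular designs. Section 5 discusses their limits. All proofs are in the Supplementary Materials at the end of the paper.

## 2. Methodology

We write $L=\log n$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $I(\cdot\,;\cdot)$ is mutual information in nats. The abbreviation w.o.p. means "with probability $1-n^{-\omega(1)}$". Positive constants $c,C$ may depend on fixed parameters such as $\eta$. All statements are for sufficiently large $n$.

The label vector $x$ is uniform on $\{-1,1\}^n$. Given $x$, the adjacency entries $A_{ij}=A_{ji}$, $i<j$, are independent, with

$$
\mathbf P(A_{ij}=1\mid x)=\rho(1+\lambda x_ix_j),\qquad 0<\rho\le 1/2,\quad \lambda>0 .
$$

The parameters are known. We put $d=n\rho$ and $\theta=d\lambda^2/(1-\rho)$. The quality of an estimate $v\in\mathbb R^n\setminus\{0\}$ is

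$$
\operatorname{cor}(v)=\frac{|\langle v,x\rangle|}{\sqrt n\,|v|}.
$$

For a vector of labels, this is one minus twice the error rate. *Weak recovery* means that $\operatorname{cor}(v)\ge c$ with probability tending to one.

**Designs.** The nodes are divided into $s$ groups $S_1,\dots,S_s$ of size $m=n/s$. For $a\ne b$, the *block* $\{a,b\}$ is the subnetwork of pairs between $S_a$ and $S_b$. Its signal-to-noise ratio is $\varepsilon=\theta/s$. Pairs inside a group form a fraction at most $1/s$ of the data and are not used.

The pairs of each block are partitioned among a team of workers. A *schedule* is a sequence $\mathcal E_1,\dots,\mathcal E_r$, where $\mathcal E_t$ is the set of blocks visited in round $t$. A block may be visited many times. The groups, teams and schedule do not depend on the data. We assume the following throughout.

1. $d\ge n^{c_0}$ for a fixed $c_0>0$, and $1\le\theta\le L^2$.
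2. $s\ge L^{10}$, while $s$, $r$ and the team sizes are $n^{o(1)}$.
3. No worker holds more than $m/L^5$ pairs containing any one node.

Condition 3 holds, for example, if every group is cut into about $2L^5$ equal cells and each worker holds the pairs between two cells.

**Schemes.** In round $t$, the teams of the blocks in $\mathcal E_t$ work in parallel. Each team sees everything written in earlier rounds and writes a string of bits on a public board. What the team has seen and written so far determines which of its workers writes next, or whether it stops. Each bit is an arbitrary function of that information and of the writer's adjacency entries. Randomization is allowed, and the output $v$ is computed from the board. We call this an *$M$-bit scheme* if at most $M$ bits are written in total.

This definition covers memory as well as communication. Suppose that a single processor with $M$ bits of memory reads the workers' pieces one after another. Writing down its memory after each piece gives an $Mn^{o(1)}$-bit scheme with one block per round.

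**Walks.** A *walk* of length $\ell\ge0$ is a sequence of groups $a_0,\dots,a_\ell$ with $a_{j-1}\ne a_j$. It is *non-backtracking* if also $a_{j-1}\ne a_{j+1}$. It *fits* the schedule if there are rounds $t_1<\dots<t_\ell$ with $\{a_{j-1},a_j\}\in\mathcal E_{t_j}$. Let $W_\ell$ be the number of non-backtracking walks of length $\ell$ that fit. A walk is counted once, however many choices of rounds it has. Define

$$
Z_\ell(\theta)=W_\ell\,(\theta/s)^\ell,\qquad Z(\theta)=\sum_{\ell=0}^r Z_\ell(\theta). \tag{2.1}
$$

`RELAY` carries a random sketch along these walks. Let $Y_{ij}=\lambda(A_{ij}-\rho)/(1-\rho)$ for nodes in different groups, and $Y_{ij}=0$ otherwise. Let $Y_{ba}$ be the submatrix with rows $S_b$ and columns $S_a$.

> **Algorithm 1** `RELAY`
>
> **Input** A network, a schedule, a length $\ell$, a width $k$, an even integer $q$ and a group $b^*$.
>
> **Output** A vector $v\in\mathbb R^n$.
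>
> 1. Draw an $n\times k$ standard Gaussian matrix $G$, and let $G_a$ consist of its rows in $S_a$. Set $V^{(j)}_{a\to b}=0\in\mathbb R^{m\times k}$ for $a\neq b$ and $1\le j\le\ell$.
> 2. For $t=1,\dots,r$, and for both orientations of each $\{a,b\}\in\mathcal E_t$, use the values from the start of the round to overwrite
> $$V^{(1)}_{a\to b}\leftarrow Y_{ba}G_a,\qquad V^{(j)}_{a\to b}\leftarrow Y_{ba}\sum_{a'\notin\{a,b\}}V^{(j-1)}_{a'\to a}\quad(2\le j\le\ell).$$
> 3. Let $V=\sum_{a\neq b^*} V^{(\ell)}_{a\to b^*}$, padded with zero rows to size $n\times k$.
> 4. Return $v=(VV^\top)^{q/2}g$, where $g$ is a fresh standard Gaussian vector.

In Step 2, each worker posts its own share of the matrix products. A single processor can instead accumulate them entry by entry.

## 3. Theoretical Results

### 3.1 General Lower Bound

The first result holds for every schedule and places no limit on computation.

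**Theorem 1.** *Fix $\eta>0$. The output of every $M$-bit scheme satisfies*

$$
\mathbf E\operatorname{cor}(v)^2\le \frac{Cs}{n}\Big(1+\frac{\theta M}{d}\Big)\,Z\big((1+\eta)\theta\big). \tag{3.1}
$$

The two main factors have different origins. Without prior knowledge of the labels, $M$ bits about the data carry about $\theta M/d$ nats about $x$. Visiting the block $\{a,b\}$ then passes a fraction $\varepsilon$ of what is known about $S_b$ on to $S_a$. The quantity $Z$ is the total amplification that results.

### 3.2 Accuracy and Memory Cost of `RELAY`

**Theorem 2.** *Fix $\eta\in(0,1)$. Suppose that $n^{1+\eta}\le M\le n^2$ and $MZ(\theta)\ge n^{2+\eta}$. For suitable inputs, `RELAY` is an $M$-bit scheme, can be run in $M$ bits of memory, and achieves $\operatorname{cor}(v)\ge n^{-o(1)}$ with probability tending to one.*

A random vector has correlation of order $n^{-1/2}$. Raising this to $n^{-o(1)}$ is the expensive part of the search, and a short refinement completes it.

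**Theorem 3.** *Fix $\eta\in(0,1)$. Suppose that $\theta\ge1+\eta$, $n^{1+\eta}\le M\le n^2$ and $MZ((1-\eta)\theta)\ge n^{2+\eta}$. Then an $M$-bit scheme achieves weak recovery after $o(\log n)$ rounds are appended to the schedule. These rounds read $o(n^2\theta^{-2}\log n)+O(n^2/\theta)$ adjacency entries in total.*

In the rest of Section 3 and in Section 4, we take

$$
d=n^{1-o(1)},\qquad M=n^{\nu}\quad\text{for a fixed }\nu\in(1,2). \tag{3.2}
$$

Call a schedule *feasible* if some $M$-bit scheme has $\operatorname{cor}(v)\ge n^{-o(1)}$ with probability tending to one. Call it *infeasible* if every $M$-bit scheme has $\mathbf E\operatorname{cor}(v)^2\le n^{-c}$. Theorems 1 and 2 immediately give our main conclusion.

**Corollary 1.** *Assume (3.2) and fix $\eta>0$. A schedule is*

- *feasible if $\log Z(\theta)\ge(1+\eta)\log(n^2/M)$;*
- *infeasible if $\log Z((1+\eta)\theta)\le(1-\eta)\log(n^2/M)$.*

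### 3.3 Trade-off Between Runtime and Memory

We now optimize over schedules. We measure runtime by $N=m^2\sum_t|\mathcal E_t|$, the number of adjacency entries read, counted with repetition.

**Theorem 4.** *Assume (3.2) and $\theta\ge2$. On any schedule, weak recovery by an $M$-bit scheme requires*

$$
N\ge\Big(\frac12-o(1)\Big)\frac{n^2}{\theta^2}\log\frac{n^2}{M}\qquad\text{and}\qquad N\ge \frac{cn^2}{\theta}.
$$

*There is a schedule on which an $M$-bit scheme achieves weak recovery with*

$$
N\le1.23\,\frac{n^2}{\theta^2}\log\frac{n^2}{M}+\frac{Cn^2}{\theta}.
$$

The upper bound sweeps repeatedly over one subsample of about $1.75\,n/\theta$ nodes and then applies Theorem 3. Hence subsampling is optimal up to a constant factor, and the factor is below $2.5$ when $\theta=o(\log n)$.

## 4. Application

### 4.1 Parallel Rounds and Sequential Sweeps

In the fully parallel schedule, every block is visited in every round. For the sequential schedule, let $s$ be even and partition the blocks into $s-1$ perfect matchings of the groups. A *sweep* visits these matchings in a fixed order. The blocks of a matching share no group, so visiting them together or one at a time gives the same $Z$.

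**Corollary 2.** *Assume (3.2) and fix $\theta>1$. The smallest number of fully parallel rounds that permits weak recovery is*

$$
(1+o(1))\,\frac{\log(n^2/M)}{\log\theta}.
$$

*The smallest number of sweeps that permits weak recovery is given by (1.1).*

Since $\theta=e^{\gamma/2}(\gamma/2)/\sinh(\gamma/2)$, we have $\gamma(\theta)>2\log\theta$. Thus full parallelization more than doubles the amount of data that must be read, whatever algorithm is used.

### 4.2 Designs with a Common Overlap

The next design is modeled on `SONNET`. Fix $\varphi\in(0,1)$ and let $P=\varphi s+O(1)$ groups form the overlap, with $s-P$ even. Take the other groups in turn. For each of them, visit its $P$ blocks with the overlap, one per round. In the *fixed* order, the overlap groups are always taken as $1,\dots,P$. In the *alternating* order, they are taken forwards and backwards by turns.

**Corollary 3.** *Assume (3.2), fix $\eta>0$, and let $\theta^*$ be as in Table 1. Each of the two schedules is feasible if $\theta\ge(1+\eta)\theta^*$ and infeasible if $\theta\le(1-\eta)\theta^*$.*

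| Order | $\log Z(\theta)$, up to $O(\log s)$ | Threshold $\theta^*$ |
|---|---|---|
| Fixed | $2\theta\sqrt{\varphi(1-\varphi)}$ | $\log(n^2/M)\big/\big(2\sqrt{\varphi(1-\varphi)}\big)$ |
| Alternating | $\varphi(1-\varphi)\theta^2/2$ | $\sqrt{2\log(n^2/M)/(\varphi(1-\varphi))}$ |

Table 1: Sharp thresholds for two orderings of the same subnetworks.

The two schedules read exactly the same entries, once each. Data usage therefore does not determine even the order of magnitude of the threshold. The alternating schedule acts much like Oja's (1982) algorithm on the rows joining the other nodes to the overlap. By (S.9) below, its order $\sqrt{\log n}$ is the best possible among all schedules that read each block at most once.

## 5. Discussion

We have shown that a single walk count determines the memory cost of a divide-and-conquer design, and that one linear algorithm attains this cost on every design.

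The results have four limitations.

- They concern two symmetric communities.
- The bounds match only when $d=n^{1-o(1)}$. For smaller polynomial degrees, Theorem 1 requires $MZ$ to reach about $nd$, while Theorem 2 requires about $n^2$.
- The design is fixed in advance, and each pair belongs to one worker. Data-driven schedules are not covered, and neither is the repetition step of `SONNET`, which regroups the nodes.
- We have not determined the best constant in Theorem 4. By Corollary 1, this is now an extremal problem about walks in a sequence of edges.

## Supplementary Materials

### S1. Proof of Theorem 1

By conditioning on the random bits of the scheme, we may assume that it is deterministic. Within each round, list the teams' strings in a fixed order. Let $\Pi_t$ be the board after round $t$. In this section, $\eta\in(0,1/4)$ is a small constant that is adjusted at the end.

#### S1.1 A Measure of Information for Each Group

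Let $A_\alpha$ be the data of worker $\alpha$. For a possible transcript $\pi$, let $f_\alpha(\pi,A_\alpha)$ be the indicator that all bits attributed to $\alpha$ in $\pi$ are consistent with $A_\alpha$. Then

$$
\mathbf P(\Pi_t=\pi\mid x)=\prod_\alpha P_\alpha(\pi,x),\qquad P_\alpha(\pi,x)=\mathbf E[f_\alpha(\pi,A_\alpha)\mid x]. \tag{S.1}
$$

In particular, the workers' data remain independent given $x$ and any transcript. These formulas make sense for all $x\in[-1,1]^n$. Write $x^{i\to0}$ for $x$ with its $i$th entry set to zero, and put

$$
R_{i\alpha}(t)=\frac{P_\alpha(\Pi_t,x^{i\to0})}{P_\alpha(\Pi_t,x)},\qquad D_{i\alpha}(t)=-\mathbf E\log R_{i\alpha}(t).
$$

The ratio $R_{i\alpha}(t)$ is the likelihood ratio of $\Pi_t$ for the experiment in which only the data of $\alpha$ are generated from $x^{i\to0}$. So it has mean one, and $D_{i\alpha}(t)$ is a Kullback–Leibler divergence. Hence $D_{i\alpha}(t)$ is nonnegative and nondecreasing in $t$. It changes only when the block of $\alpha$ is visited.

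Let $D_{b\to a}(t)$ be the sum of $D_{i\alpha}(t)$ over $i\in S_a$ and over the team of $\{a,b\}$. Let $D_a(t)=\sum_{b\ne a}D_{b\to a}(t)$. The law of $\Pi_t$ under $x^{i\to0}$ does not depend on $x_i$, so (S.1) gives $I(x_i;\Pi_t\mid x_{-i})\le\sum_\alpha D_{i\alpha}(t)$. Since the labels are independent, the chain rule gives, for any union $U$ of groups,

$$
I(x_U;\Pi_t)\le\sum_{i\in U}I(x_i;\Pi_t\mid x_{-i})\le\sum_{a:\,S_a\subset U}D_a(t). \tag{S.2}
$$

#### S1.2 An Intermediate Observation

We generate $A$ in two steps. Put $\rho_0=\max(\rho,\eta)$, $\rho_1=\rho/\rho_0$ and $\kappa=\lambda/\eta$. Given $x$, draw independent $B_{ij}\in\{-1,0,1\}$ with

$$
\mathbf P(B_{ij}=\pm1\mid x)=\rho_1(1\pm\kappa x_ix_j)/2 .
$$

Then draw the $A_{ij}$ independently, with success probabilities $p_{ij}=\rho_0|B_{ij}|(1+\eta B_{ij})$. This gives $A$ the correct law. Define

$$
w_{ij}=\lambda\rho_0\,\frac{A_{ij}-p_{ij}}{p_{ij}(1-p_{ij})}\quad\text{if }B_{ij}\ne0,\qquad w_{ij}=0\quad\text{otherwise}.
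$$

Direct calculation gives $\mathbf E[w_{ij}\mid B,x]=0$, $|w_{ij}|\le2\lambda$ and $\rho_1\kappa^2\le C\theta/n$. It also gives, for any function $f$,

$$
\mathbf E[w_{ij}^2\mid x]\le(1-\eta)^{-3}\frac\theta n,\qquad \mathbf E[f(A_{ij})w_{ij}\mid x]=\lambda\rho\,\{f(1)-f(0)\}. \tag{S.3}
$$

Fix a block $\{a,b\}$. From now on, $B$ denotes the $S_a\times S_b$ matrix of its variables $B_{ij}$, and $x_b$ is the restriction of $x$ to $S_b$. For $\alpha$ in its team, let $w_\alpha$ be the $S_a\times S_b$ matrix with entries $w_{ij}$ on the pairs of $\alpha$ and zeros elsewhere. For $i\in S_a$ and $\sigma\in[0,1]$, let

$$
\Lambda_\sigma=\prod_{j:\ \alpha\text{ holds }ij}\frac{1+\sigma\kappa x_ix_jB_{ij}}{1+\kappa x_ix_jB_{ij}}.
$$

This is the likelihood ratio of the variables of $\alpha$ when $x_i$ is replaced by $\sigma x_i$.

**Lemma S1.** *We have $\mathbf E\Lambda_\sigma^4\le2$. Moreover, the following hold w.o.p.:*

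1. *$\sup_\sigma|\Lambda_\sigma-1|=o(1)$;*
2. *$\kappa\|B\|\le CL\sqrt\varepsilon$;*
3. *$\|\sum_\alpha w_\alpha^\top w_\alpha\|\le(1+\eta)(1-\eta)^{-3}\varepsilon$.*

*Proof.* Condition on $x$. Each factor of $\Lambda_\sigma$ has mean one and fourth moment $1+O(\rho_1\kappa^2)$. Hence $\mathbf E\Lambda_\sigma^4\le e^{C\varepsilon}\le2$. Uniformly in $\sigma$,

$$
\log\Lambda_\sigma=(\sigma-1)\kappa x_i\sum_jB_{ij}x_j+O\Big(\kappa^2\sum_j|B_{ij}|\Big).
$$

By Bernstein's inequality, this is $O(L\sqrt\varepsilon+L^2\lambda)=o(1)$ w.o.p.

For the other claims, we use the matrix Bernstein and Chernoff inequalities (Tropp, 2012). Note that $\lambda$ is polynomially small, while $\varepsilon=n^{-o(1)}$. The Bernstein inequality gives

$$
\|B\|\le\rho_1\kappa m+CL\sqrt{\rho_1m}+CL^2\quad\text{w.o.p.},
$$

which proves the second claim. By Condition 3, it also gives $\|w_\alpha\|^2\le C\varepsilon L^{-3}$ w.o.p.

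The matrices $w_\alpha^\top w_\alpha$ are independent. Their means are diagonal and sum to at most $(1-\eta)^{-3}\varepsilon I$. Replace each matrix by zero if its norm exceeds $C\varepsilon L^{-3}$. The Chernoff inequality then gives the third bound with failure probability at most $m e^{-cL^3}$. ∎

We use the following consequence of the Cauchy–Schwarz and Markov inequalities without further comment. If a variable has polynomially bounded second moment, then an event of probability $n^{-\omega(1)}$ contributes $n^{-\omega(1)}$ to its expectation. The same is true w.o.p. for any conditional expectation.

#### S1.3 The Effect of One Visit

**Lemma S2.** *Let $c_\eta=(1+\eta)^2(1+2\eta)(1-\eta)^{-4}$. If $\{a,b\}\in\mathcal E_t$, then*

$$
D_{b\to a}(t)\le c_\eta\,\varepsilon D_b(t-1)+CL\varepsilon^{3/2}\{D_a(t-1)+D_b(t-1)\}+C(1+\lambda^2M).
$$

*Proof.* Let $\Pi'$ consist of $\Pi_{t-1}$ and the string written by the team of $\{a,b\}$ in round $t$. This is itself a transcript, so it satisfies (S.1). For $\alpha$ in the team, $R_{i\alpha}(t)$ is a function of $(\Pi',x)$. Define

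$$
\Phi_\alpha=\mathbf E[w_\alpha\mid\Pi',B,x],\qquad Q=\sum_\alpha\Phi_\alpha^\top\Phi_\alpha ,
$$

where the sum is over the team. On $\{\Pi'=\pi\}$, we have

$$
\Phi_\alpha=\frac{\mathbf E[w_\alpha f_\alpha(\pi,A_\alpha)\mid B]}{\mathbf E[f_\alpha(\pi,A_\alpha)\mid B]}.
$$

Thus $\Phi_\alpha$ and $Q$ depend on $(\Pi',B)$ only, and not on $x$. This is the reason for introducing $B$.

*Step 1: Reduction to a quadratic form.* Fix $i\in S_a$ and $\alpha$, and write $R=R_{i\alpha}(t)$. Replace $x_i$ by $\sigma x_i$ in $P_\alpha(\pi,x)$ and differentiate in $\sigma$. By the second formula in (S.3), the derivative is $\mathbf E[\Lambda_\sigma f_\alpha\,x_i(w_\alpha x_b)_i\mid x]$. Put $\bar\Lambda=\int_0^1\Lambda_\sigma\,d\sigma$, which is a function of $(B,x)$. Integrating the derivative and dividing by $P_\alpha(\pi,x)$ gives

$$
1-R=\mathbf E[\bar\Lambda\,x_i(\Phi_\alpha x_b)_i\mid\Pi',x].
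$$

Jensen's inequality and Lemma S1 now give

$$
\mathbf E(1-R)^2\le(1+\eta)\,\mathbf E(\Phi_\alpha x_b)_i^2+n^{-\omega(1)}.
$$

For every $R>0$,

$$
R-1-\log R\le\frac{(1-R)^2}{2(1-\eta)}+\log_+\frac{1-\eta}{R}.
$$

The last term is convex in $R$, and $R=\mathbf E[\Lambda_0\mid\Pi',x]$. Its mean is therefore at most $\mathbf E\log_+((1-\eta)/\Lambda_0)=n^{-\omega(1)}$. Using $\mathbf ER=1$ and summing over $i$ and $\alpha$, we obtain

$$
D_{b\to a}(t)\le\frac{1+\eta}{2(1-\eta)}\,\mathbf E\,x_b^\top Qx_b+o(1). \tag{S.4}
$$

*Step 2: The norm and trace of $Q$.* By Jensen's inequality, $Q\preceq\mathbf E[\sum_\alpha w_\alpha^\top w_\alpha\mid\Pi',B]$. Lemma S1 thus gives

$$
\|Q\|\le\varepsilon_1:=(1+2\eta)(1-\eta)^{-3}\varepsilon\quad\text{w.o.p.}
$$

Given $B$, the entries $A_{ij}$ of the block are independent and the $w_{ij}$ are centered. Pinsker's inequality therefore gives

$$
\mathbf E\operatorname{tr}Q\le8\lambda^2\sum_{ij}I(A_{ij};\Pi'\mid B)\le8\lambda^2I(A;\Pi'\mid B)\le8\lambda^2M .
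$$

*Step 3: Decoupling the labels.* Let $U=S_a\cup S_b$. Given $B$, the law of $x_U$ is proportional to $\exp(x_U^\top J_0x_U/2)$, where

$$
J_0=\operatorname{artanh}(\kappa)\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.
$$

This law is unchanged if $J_0$ is replaced by $J=J_0+\|J_0\|I\succeq0$. By Lemma S1, $\|J\|\le\beta:=CL\sqrt\varepsilon=o(1)$ w.o.p.

Let $\zeta$ be $J^{1/2}x_U$ plus an independent standard Gaussian vector, and let $y=J^{1/2}\zeta$. Given $B$, the joint density of $(x_U,\zeta)$ is proportional to $\exp(\langle y,x_U\rangle-|\zeta|^2/2)$. Given $(B,\zeta)$, the labels are therefore independent, and $x_j$ has mean $\mu_j=\tanh y_j$ for $j\in U$.

Order the nodes of $S_b$ and write $x_b=\xi+h+\mu$, where

$$
h_j=\mathbf E[x_j\mid\Pi',B,\zeta,x_{<j}]-\mu_j,\qquad j\in S_b.
$$

Then

$$
x_b^\top Qx_b\le(1+\eta)\,h^\top Qh+\frac4\eta\big(\xi^\top Q\xi+\mu^\top Q\mu\big). \tag{S.5}
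$$

Given $(\Pi',B,\zeta)$, the $\xi_j$ are martingale differences with variance at most one. Hence $\mathbf E\,\xi^\top Q\xi\le\mathbf E\operatorname{tr}Q$.

*Step 4: The term in $h$.* Jensen's and Pinsker's inequalities give

$$
\mathbf Eh_j^2\le2I(x_j;\Pi'\mid x_{-j},B,\zeta).
$$

The law of $\Pi'$ given $(x,B,\zeta)$ is

$$
\prod_{\alpha\text{ in the team}}\mathbf E[f_\alpha(\pi,A_\alpha)\mid B]\ \prod_{\alpha\text{ outside}}P_\alpha(\pi,x).
$$

Replacing $x$ by $x^{j\to0}$ in the second product gives a probability law that does not depend on $x_j$. The outside workers contribute to $\Pi'$ only through $\Pi_{t-1}$. So the mutual information above is at most $\sum_\alpha D_{j\alpha}(t-1)$, and

$$
\mathbf E\,h^\top Qh\le2\varepsilon_1D_b(t-1)+o(1).
$$

*Step 5: The term in $\mu$.* Fix $B$ with $\|J\|\le\beta\le1/2$. The density of $\zeta$ is proportional to $e^{-|\zeta|^2/2}\prod_j\cosh y_j$. It is even, and the Hessian of its negative logarithm is at least $I/2$.

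For such a density, every centered $K$-Lipschitz function $F$ satisfies $\mathbf Ee^F\le e^{K^2}$. This is the Bakry–Émery criterion followed by Herbst's argument (Ledoux, 2001, Chapter 5). For any vector $u$, the function $\langle u,\mu\rangle$ of $\zeta$ is odd and $\sqrt\beta\,|u|$-Lipschitz. Hence $\mathbf E[e^{\langle u,\mu\rangle}\mid B]\le e^{\beta|u|^2}$.

Let $Q_0$ be a fixed matrix with $0\preceq Q_0\preceq\varepsilon_1I$. Averaging over $u\sim N(0,Q_0/(4\beta\varepsilon_1))$ yields

$$
\mathbf E\Big[\exp\frac{\mu^\top Q_0\mu}{8\beta\varepsilon_1}\,\Big|\,B\Big]\le\det\Big(I-\frac{Q_0}{2\varepsilon_1}\Big)^{-1/2}\le\exp\frac{\operatorname{tr}Q_0}{2\varepsilon_1}.
$$

Apply the variational inequality $\mathbf E_1F\le\mathrm{KL}(\mathbf P_1\|\mathbf P_0)+\log\mathbf E_0e^F$ to the laws of $\zeta$ given $(\Pi',B)$ and given $B$. After averaging,

$$
\mathbf E\,\mu^\top Q\mu\le8\beta\varepsilon_1I(\zeta;\Pi'\mid B)+4\beta\,\mathbf E\operatorname{tr}Q+o(1).
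$$

By data processing, $I(\zeta;\Pi'\mid B)\le I(x_U;\Pi'\mid B)$. Expand the latter by the chain rule, one bit at a time.

- A bit written by the team is independent of $x_U$ given $B$ and the earlier bits. It contributes zero.
- A bit written outside the team is independent of $B$ given $x_U$ and the earlier bits. Its contribution can only increase if the conditioning on $B$ is removed.

All outside bits belong to $\Pi_{t-1}$. By (S.2),

$$
I(x_U;\Pi'\mid B)\le I(x_U;\Pi_{t-1})\le D_a(t-1)+D_b(t-1).
$$

Substituting Steps 2–5 into (S.4) and (S.5) proves the lemma. ∎

#### S1.4 Summing over Walks

Let $\tau_{ab}$ be the last round up to $t$ in which $\{a,b\}$ is visited. Then $D_{b\to a}(t)=D_{b\to a}(\tau_{ab})$, and blocks not yet visited contribute zero. Sum Lemma S2 over $b$. Since $D_a$ is nondecreasing and $sL\varepsilon^{3/2}=L\theta^{3/2}s^{-1/2}\to0$, the terms in $D_a$ can be absorbed on the left. With $\varepsilon'=(1+\eta)c_\eta\varepsilon$, we get

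$$
D_a(t)\le Cs(1+\lambda^2M)+\varepsilon'\sum_bD_b(\tau_{ab}-1).
$$

Give a walk of length $\ell$ the weight $(\varepsilon')^\ell$. Let $F_a(t)$ be the total weight of all walks, backtracking or not, that end at $a$ and fit the first $t$ rounds. Then

$$
F_a(t)=1+\varepsilon'\sum_bF_b(\tau_{ab}-1).
$$

By induction on $t$, $D_a(t)\le Cs(1+\lambda^2M)F_a(t)$.

Erasing immediate reversals turns a fitting walk into a fitting non-backtracking walk, of length $\ell$ say. The original walk is recovered by inserting, at each of the $\ell+1$ positions, a closed walk that erases to a point. From a given group, there are at most $(4s)^j$ such closed walks of length $2j$. With $\Gamma=(1-4s\varepsilon'^2)^{-1}=1+o(1)$, it follows that

$$
\sum_aF_a(r)\le\Gamma\,Z(\Gamma s\varepsilon').
$$

Since $c_\eta\to1$ as $\eta\to0$, we may rename $\eta$ and conclude from (S.2) that

$$
I(x;\Pi_r)\le Cs(1+\lambda^2M)\,Z((1+\eta)\theta).
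$$

For a fixed unit vector $u$, we have $\mathbf E\exp(\langle u,x\rangle^2/4)\le\sqrt2$. The variational inequality then gives

$$
n\,\mathbf E\operatorname{cor}(v)^2\le4I(x;\Pi_r)+2. \tag{S.6}
$$

As $\lambda^2\le\theta/d$, Theorem 1 follows. ∎

### S2. Proof of Theorem 2

#### S2.1 Choice of Inputs

Put $z=n^{2+\eta/2}/M$, so that $n^{\eta/2}\le z\le n^{1-\eta/2}$. Since $Z\ge zn^{\eta/2}$ and $r=n^{o(1)}$, there is a smallest $\ell$ with $Z_\ell\ge z$. We have $\ell\ge1$ because $Z_0=s$. Also $Z_\ell\le\theta Z_{\ell-1}$, so

$$
W_j\le\varepsilon^{-j}\theta z\qquad(0\le j\le\ell). \tag{S.7}
$$

Let $b^*$ be a group at which at least $W_\ell/s$ of the walks counted by $W_\ell$ end. Let $Z^*\ge z/s$ be $\varepsilon^\ell$ times their number. Take $k=\lceil n^{1+\eta/4}/z\rceil$ and a fixed even $q\ge4/\eta$.

By induction on the rounds, $V^{(j)}_{a\to b}$ is the sum of $Y_{a_ja_{j-1}}\cdots Y_{a_1a_0}G_{a_0}$ over the non-backtracking walks that fit so far and end with the step $a\to b$. Hence $V=HG$, where $H$ is the $n\times n$ matrix

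$$
H=\sum Y_{a_\ell a_{\ell-1}}\cdots Y_{a_1a_0}.
$$

The sum is over fitting non-backtracking walks with $a_\ell=b^*$, and the terms are padded with zeros.

The algorithm stores and posts $kn^{1+o(1)}$ numbers. The exact values and the amplification of rounding errors are at most $n^{O(q\ell)}$ w.o.p. So $O(q\ell L)=n^{o(1)}$ binary digits per number suffice. The total is $Mn^{-\eta/4+o(1)}\le M$ bits.

#### S2.2 Moments of $H$

**Lemma S3.** *Condition on $x$ and put $u=x/\sqrt n$. Then $u^\top Hu=(1+o_P(1))Z^*/s$. For every fixed integer $p\ge1$,*

$$
\mathbf E\operatorname{tr}(HH^\top)^p\le n^{o(1)}(nz^p+z^{2p}).
$$

*Proof.* We use only the independence of the entries of $Y$ and the relations

$$
\mathbf EY_{ij}=\frac\theta nx_ix_j,\qquad|\mathbf EY_{ij}^e|\le(1+2\lambda)\frac\theta n\lambda^{e-2}\quad(e\ge2).
$$

Call a sequence of $\ell+1$ nodes a *path* if its sequence of groups, or the reverse sequence, occurs in $H$. Paths never backtrack. Each moment that we need is a sum over tuples of a fixed number $h$ of paths.

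The *shape* of a tuple records which positions carry equal nodes. Let the union of the paths have $n_V$ nodes and $n_E$ edges. Put $\chi=n_E-n_V\ge-h$, and let $\Delta$ be the sum over edges of $(\text{multiplicity}-2)_+$.

*Number of shapes.* Call a node special if it is an endpoint of a path or has degree at least three. Every other node has degree two. Since $\sum(\deg-2)=2\chi$, the degrees of the special nodes sum to at most $6\chi+10h$. So special nodes occupy at most $12\chi+20h+2\Delta$ positions.

Between consecutive special positions, a path follows a chain of nodes of degree two. Two such stretches either follow the same chain or have disjoint interiors. Their first and last edges tell which case holds and in which direction the chain is followed. The shape is thus determined by the special positions and the equalities among these positions and their neighbors. The number of shapes with given $(\chi,\Delta)$ is at most

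$$
(2h\ell+1)^{C(\chi+2h+\Delta)}=\big(n^{o(1)}\big)^{\chi+2h+\Delta}.
$$

*Contribution of one shape.* Let $T$ be the number of allowed assignments of groups to the nodes of the shape. Each yields at most $m^{n_V}$ tuples. Since $\ell\lambda\to0$, the absolute values of their expectations sum to at most

$$
2\lambda^\Delta m^{-\chi}\varepsilon^{n_E}T. \tag{S.8}
$$

To bound $T$, traverse the paths in order. A *run* is a maximal stretch of consecutive positions in one path at which nodes appear for the first time. Suppose that there are $K$ runs. Together they contain $n_V-K\le n_E$ steps. A run with $j$ steps has at most $W_j$ group assignments. By (S.7), $\varepsilon^{n_E}T\le(\theta z)^K$.

Let $h_0$ paths start at a new node, and let $h_1$ paths end at a new node. Exactly $n_V-h_0$ edges are first used to reach a new node. A run that does not finish its path is followed by a step to an old node. That step uses a new edge, because the path does not backtrack. Hence $n_E\ge n_V-h_0+K-h_1$, and (S.8) is at most

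$$
2\lambda^\Delta\,(\theta z/m)^{\chi}\,(\theta z)^{h_0+h_1}.
$$

Both $\lambda$ and $\theta z/m$ are at most $n^{-c}$. Therefore the sum of this bound over all shapes with $\chi\ge\chi_0$ is at most $n^{o(1)}$ times its value at $(\chi,\Delta)=(\chi_0,0)$.

*The signal.* For $h=1,2$, the moment $\mathbf E(u^\top Hu)^h$ is $n^{-h}$ times a signed sum over $h$ paths, and $h_0+h_1\le2h$. Shapes with $\chi>-h$ contribute at most

$$
n^{o(1)}z^{h+1}/n=o\big((Z^*/s)^h\big).
$$

If $\chi=-h$, the paths are disjoint and self-avoiding, and the signs cancel. Since $\ell^2=o(m)$, these tuples contribute $(1+o(1))(Z^*/s)^h$. Chebyshev's inequality proves the first claim.

*The trace.* Here $h=2p$, and the paths are joined into one closed walk. So $\chi\ge-1$, $h_0=1$ and $h_1\le2p-1$. Shapes with $\chi\ge0$ contribute at most $n^{o(1)}z^{2p}$.

If $\chi=-1$, the union is a tree. Then each path is self-avoiding, and the closed walk uses each edge at least twice. Thus every node lies on at least two paths, and $2p\ell=2n_E+\Delta$.

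We apply Shearer's lemma (Chung et al., 1986). It states that if each coordinate lies in at least two sets of a collection, then the squared size of a family of vectors is at most the product of the sizes of its projections onto those sets. This gives $T\le W_\ell^{\,p}$. By (S.7), the bound (S.8) is at most $2m(\lambda/\sqrt\varepsilon)^\Delta(\theta z)^p$. Since $\lambda/\sqrt\varepsilon\le n^{-c}$, these shapes contribute at most $n^{1+o(1)}z^p$. ∎

#### S2.3 Extracting One Vector

The noncommutative Khintchine inequality (Lust-Piquard, 1986) states that a Gaussian series $X=\sum_i g_iX_i$ satisfies

$$
\mathbf E\operatorname{tr}(XX^\top)^q\le C_q\Big\{\operatorname{tr}\Big(\sum_i X_iX_i^\top\Big)^q+\operatorname{tr}\Big(\sum_i X_i^\top X_i\Big)^q\Big\}.
$$

For $V=HG$, conditionally on $H$, the right side is $C_q\{k^q\operatorname{tr}(HH^\top)^q+k\|H\|_F^{2q}\}$. Use Lemma S3 with $p=q$ and $p=1$, together with Markov's inequality. With probability tending to one,

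$$
\operatorname{tr}(VV^\top)^q\le n^{o(1)}\big\{k^qnz^q+k^qz^{2q}+k(nz)^q\big\}\le n^{o(1)}(kz^2)^q .
$$

The last step uses $z^q\ge n$ and $(kz/n)^q\ge n\ge k$.

Given $H$ and $x$, the variable $|V^\top u|^2$ is $|H^\top u|^2$ times a $\chi^2_k$ variable, and $|H^\top u|\ge|u^\top Hu|$. So, with probability tending to one,

$$
u^\top(VV^\top)^qu\ge|V^\top u|^{2q}\ge n^{-o(1)}(kz^2)^q .
$$

Finally, given $V$ and $x$, the variable $\langle u,v\rangle$ is centered Gaussian with variance $u^\top(VV^\top)^qu$, while $|v|^2$ has mean $\operatorname{tr}(VV^\top)^q$. Hence $\operatorname{cor}(v)\ge n^{-o(1)}$ with probability tending to one. ∎

### S3. Proof of Theorem 3

All estimates in this section hold with probability tending to one. Fix $\delta\in(0,\eta/2)$, so that $(1-\delta)(1+\eta)>1$. Mark each pair independently with probability $\delta$. Write $Y=Y'+Y''$, where $Y'$ keeps the unmarked entries.

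The entries of $Y'$ satisfy the moment relations used in Lemma S3, with $\theta$ replaced by $(1-\delta)\theta$. So `RELAY` applied to $Y'$ gives, after normalization, a unit vector $v$ supported on $S_{b^*}$ with $\operatorname{cor}(v)\ge n^{-o(1)}$.

Let $U$ be a union of $\min(s-1,\lceil4s/\theta\rceil)$ groups other than $b^*$. Then $\theta_U=(1-\delta)\theta|U|/n$ lies in $[1+c,5]$. Write $Y'_{UU}=\theta_Ux_Ux_U^\top/|U|+X$. We claim that

$$
\|X\|\le2\sqrt{\theta_U}+o(1),\qquad\lambda_{\max}(Y'_{UU})=\theta_U+1+o(1),\qquad\|Y''-\delta\theta xx^\top/n\|\le C\sqrt\theta .
$$

For Gaussian Wigner noise, these are the standard formulas for the spectral edge and the outlier (Benaych-Georges and Nadakuditi, 2011). The missing diagonal blocks and the factors $1+O(\lambda)$ in the variances change the Gaussian matrices by $o(1)$ in norm.

The claim then follows from the spectrum universality theorem of Brailovskaya and van Handel (2024). That theorem concerns a self-adjoint matrix of dimension at most $n$ whose centered part $X_0$ is a sum of independent centered terms of norm at most $R$. With probability at least $1-ne^{-t}$, its spectrum is within Hausdorff distance

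$$
C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big)
$$

of the spectrum of the Gaussian matrix with the same mean and covariance. Here $\sigma^2=\|\mathbf EX_0^2\|$ and $\sigma_*^2=\sup_{|u|=|u'|=1}\mathbf E\langle u,X_0u'\rangle^2$. In our case, $R$ and $\sigma_*$ are polynomially small and $\sigma\le CL$, so we may take $t=L^2$.

Let $\psi$ be the top unit eigenvector of $Y'_{UU}$, padded with zeros. The claim gives $\langle\psi,x\rangle^2\ge c|U|$. By interlacing, all other eigenvalues are at most $(1-c)\lambda_{\max}$ in absolute value.

Now condition on $x$, the marks, $Y'$ and $v$. The entries of $Y''$ are then independent, with variances at most $2\theta/n$. By the matrix Bernstein inequality for the marks, their mean matrix is within $n^{-1/2+o(1)}$ in norm of $\delta\theta xx^\top/n$ with its diagonal blocks removed. Since $\psi$ and $v$ are supported on different groups, Chebyshev's inequality gives

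$$
\psi^\top Y''v=\frac{\delta\theta}{n}\langle\psi,x\rangle\langle v,x\rangle+O(n^{-1/2+o(1)}),\qquad x^\top Y''\psi=(1+o(1))\,\delta\theta\langle\psi,x\rangle .
$$

The first relation, with $\|Y''\|\le C\theta$, shows that $(Y''v)_U$ has normalized inner product at least $n^{-o(1)}$ with $\pm\psi$. Starting from this vector, $o(\log n)$ steps of power iteration with $Y'_{UU}$ give a vector $\hat\psi$ within $L^{-4}$ of $\pm\psi$.

The second relation gives $|x^\top Y''\psi|\ge c\sqrt{n\theta}$, and the claim gives $|Y''\psi|\le C\sqrt\theta$. So the output $Y''\hat\psi$ has correlation at least $c$.

The two multiplications by $Y''$ read $O(n|U|)$ entries, and each power step reads at most $|U|^2$. Together they use $n^{1+o(1)}$ bits. Since $|U|=O(n/\theta)$, the theorem follows. ∎

### S4. Walk Counts and Their Consequences

**Proof of Corollary 2.** For $r=O(L)$ fully parallel rounds, $W_\ell=s(s-1)(s-2)^{\ell-1}$ for $1\le\ell\le r$. Hence $\log Z=r\log\theta+o(L)$.

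Next consider $p=O(L)$ sweeps over an even number $s'\le s$ of groups, where $\varepsilon s'\to\theta'\in(1,\infty)$. Count time in matchings, and let $T=p(s'-1)$. Assign to each step of a non-backtracking walk the earliest possible time. The walk is determined by its first group and the gaps between these times. The first gap ranges over $\{1,\dots,s'-1\}$ and the others over $\{1,\dots,s'-2\}$. The walk fits exactly when the gaps sum to at most $T$.

Let $y>1$ solve $\varepsilon\sum_{j=1}^{s'-2}y^{-j}=1$. Comparing this sum with an integral gives $s'\log y\to\gamma(\theta')$. Let $H_t$ be the total weight of gap sequences in $\{1,\dots,s'-2\}$ with sum $t$, each gap having weight $\varepsilon$. Then $H_ty^{-t}$ is the probability that a renewal process with gap law $\varepsilon y^{-j}$ visits $t$. This process visits every window of $s'$ consecutive times, so

$$
y^{T-s'}\le\sum_{t\le T}H_t\le(T+1)y^T .
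$$

The first group and the extra value of the first gap change the count by a factor of at most $O(s)$. Therefore $\log Z=p\gamma(\theta')+o(L)$.

Take $s'=s$. The lower bounds follow from Corollary 1 and the continuity of $\log\theta$ and $\gamma(\theta)$. The upper bounds follow from Theorem 3, because each appended round can be carried out within one parallel round or one sweep. ∎

**Proof of Theorem 4.** The schedule contains $N/m^2$ block visits. A fitting walk of length $2j-1$ is determined by its odd-numbered steps. These are $j$ oriented visits in distinct rounds, so

$$
W_{2j-1}\le\frac{(2N/m^2)^j}{j!}.
$$

Also $Z_{2j}\le\theta Z_{2j-1}$. Summing over $j$ gives, for every $\theta\ge1$,

$$
Z(\theta)\le2s\exp(2N\theta^2/n^2). \tag{S.9}
$$

Corollary 1 now gives the first lower bound.

Each distinct entry read has divergence at most $\theta/n$ from the Bernoulli$(\rho)$ law. Hence $I(x;\Pi_r)\le N\theta/n$, and (S.6) gives the second lower bound.

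For the upper bound, sweep over $s'$ groups with

$$
\varepsilon s'\to\theta'=\frac{5/4}{1-e^{-5/4}}\approx1.752,
$$

so that $\gamma(\theta')=5/4$. One sweep reads $(1+o(1))(\theta'n/\theta)^2/2$ entries, and $\theta'^2/(2\gamma(\theta'))<1.228$. The walk count in the previous proof, together with Theorem 3 for a small $\eta$, gives the result. ∎

**Proof of Corollary 3.** Put $P'=s-P$. In the fixed order, a non-backtracking walk fits exactly when it alternates between overlap groups and other groups, and both subsequences increase. The number of such walks with $i$ overlap groups and $j$ other groups, where $|i-j|\le1$ and $i+j\ge1$, is between $\binom Pi\binom{P'}j$ and twice this number. With $y=\varepsilon\sqrt{PP'}$, we get

$$
Z\le Cs\theta\sum_{j\ge0}\frac{y^{2j}}{(j!)^2}\le Cs\theta\,e^{2y}.
$$

The term $i=j=\lceil y\rceil$ and Stirling's formula give $Z\ge ce^{2y}/\theta$, since $y^2=o(s)$. This proves the first row of Table 1.

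For the alternating order, let $T$ be the strictly lower triangular $P\times P$ matrix of ones. Put

$$
K=(I+\varepsilon^2T^\top)(I+\varepsilon^2T).
$$

The fitting non-backtracking walks that start and end in the overlap have total weight $\mathbf 1^\top K^{P'/2}\mathbf 1$. Deleting a first or last step shows that including the other walks changes the logarithm by $O(\log s)$.

The matrix $K$ is positive semidefinite, and

$$
1+\varepsilon^2(P-1)\le\frac{\mathbf 1^\top K\mathbf 1}{P}\le\|K\|\le1+\varepsilon^2P+\varepsilon^4P^2 .
$$

By Jensen's inequality, $\mathbf 1^\top K^{P'/2}\mathbf 1$ lies between $P(\mathbf 1^\top K\mathbf 1/P)^{P'/2}$ and $P\|K\|^{P'/2}$. Since $\theta^4=o(s)$, we obtain $\log Z=\varepsilon^2PP'/2+O(\log s)$. This proves the second row. Both thresholds now follow from Corollary 1. ∎
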